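# Normal default logic: the tractability/intractability frontier for entailment and outlier-witness recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier detection in default logic rests on skeptical entailment, and its efficient cases have been sought one fragment at a time. We classify all fragments of propositional normal default logic that are specified by finitely many rule forms and finitely many kinds of background constraints. A rule form is an arbitrary pair of Boolean relations, one for the prerequisite and one for the consequent, whose arguments are filled independently. We prove that (i) skeptical entailment of a literal is polynomial on seven explicit families of fragments, and is co-NP-complete or $\Pi^P_2$-complete on every other fragment; and (ii) *Outlier-Witness Recognition*, for both general and strong outliers, is correspondingly polynomial, $\mathrm D^P$-complete or $\mathrm D^P_2$-complete. The tractable families include supermodular defaults, linear equations, and a proper extension of the normal unary theories of Kautz and Selman. Finally, we determine the expressive power of normal unary theories, which were known to express all NL queries on ordered completed databases. On completed databases they express exactly the fixpoint queries, and hence, given an order, exactly the polynomial-time queries.

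## 1. Introduction

Suppose that an agent supervises a plant. It expects a pump that is switched on to deliver water, and a pump under maintenance not to. In default logic (Reiter, 1980) such expectations are *normal defaults*. They may conflict, and a conclusion is *skeptically entailed* if it holds however the conflicts are settled.

Angiulli et al. (2008) built a notion of anomaly on this basis. Say that the agent observes only that a pump is on and that it delivers no water. The second observation contradicts what would otherwise be entailed, and the contradiction disappears when the first is withdrawn. The first observation is then an *outlier*, and the second is its *witness*.

Skeptical entailment is $\Pi^P_2$-complete (Gottlob, 1992; Stillman, 1992), so efficient outlier detection requires a restricted language. Kautz and Selman (1991) proved that entailment is polynomial for *normal unary* (NU) theories, in which a rule leads from one letter to one literal. Outlier-witness pairs of NU theories can therefore be recognized in polynomial time (Angiulli et al., 2010). Angiulli et al. (2011) set out to chart the surrounding frontier. They showed that negative prerequisites make both problems co-NP-hard, and that NU theories express all NL queries on ordered completed databases. Two questions remain: which other languages are tractable, and exactly how much can NU theories express?

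To illustrate the first question, let the agent add one more kind of statement to its NU rules:

- two valves are *normally* not both open;
- two valves are *never* both open;
- two sensors normally agree.

It follows from our results that the first addition preserves tractability, while each of the other two makes entailment co-NP-complete.

In this paper we answer the first question for every finite choice of normal rule forms and background constraints, in the sense of Definition 2.3. Entailment of a literal is polynomial on seven families of fragments. On every other fragment it is co-NP-complete or $\Pi^P_2$-complete (Theorem 5.2). The same division determines the complexity of recognizing outlier-witness pairs (Theorem 6.1). Theorem 3.7 answers the second question.

Earlier analyses of restricted rule shapes treat fixed lists of classes (Kautz and Selman, 1991; Stillman, 1990; Rintanen, 1998; Ben-Eliyahu-Zohary, 2002). Complete classifications are known for defaults that need not be normal, when one set of relations (Chapdelaine et al., 2007) or of connectives (Beyersdorff et al., 2012) is used throughout the theory. In their polynomial cases a theory has at most one extension, so these classifications do not account for NU theories. Five of our seven families allow exponentially many extensions. Related trichotomies are known for disjunctive programs classified by rule arities (Truszczyński, 2011) and for circumscription with clause queries (Durand et al., 2012).

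We proceed as follows. Section 2 gives the definitions. Section 3 presents the algorithms and the result on expressive power. Section 4 proves the technical lemmas behind the lower bounds. Sections 5 and 6 draw the frontier for entailment and for outliers. Section 7 discusses the scope of the results, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Complexity theory and Boolean relations

The class $\mathrm D^P_k$ consists of the intersections of a problem in $\Sigma^P_k$ with a problem in $\Pi^P_k$, and $\mathrm D^P=\mathrm D^P_1$.

A *relation* is a function $R:\{0,1\}^r\to\{0,1\}$. We describe relations by formulae, ignoring arguments on which they do not depend. An *$R$-constraint* is an expression $R(t_1,\dots,t_r)$ in which each $t_i$ is a letter or a truth constant. Repetitions are allowed. A *restriction* of $R$ fixes some of its arguments to constants. A set of relations *defines* a formula if the formula is equivalent to an existentially quantified conjunction of constraints over that set.

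Assignments are ordered and combined coordinatewise. A relation is *monotone* if it is nondecreasing, *antitone* if it is nonincreasing, and *supermodular* if
$$R(a\wedge b)+R(a\vee b)\ \ge\ R(a)+R(b)\qquad\text{for all }a,b. \tag{1}$$
Constraints inherit these three properties. A relation is *elementary* if it is a conjunction of literals and of equivalences $x\leftrightarrow y$ between letters.

A relation is *Horn*, *dual Horn*, *bijunctive* or *affine* if its models are closed under $\wedge$, $\vee$, ternary majority or $a\oplus b\oplus c$, respectively. A set of relations has a property if all its members do. It is *Schaefer* if it has one of these four properties.

**Theorem 2.1** (Schaefer, 1978). *If a finite set of relations is Schaefer, satisfiability of conjunctions of its constraints and of literals is in P. Otherwise the set defines every relation.*

### 2.2. Normal default theories

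We write $\alpha\Rightarrow\beta$ for the normal default $\frac{\alpha:\beta}{\beta}$, with prerequisite $\alpha$ and consequent $\beta$. We write $\Rightarrow\beta$ when $\alpha$ is **true**. The defaults $\Rightarrow x$ and $\Rightarrow\neg x$ are the *unit defaults*. A theory is a pair $(D,W)$ of a finite set of defaults and a finite set of formulae. We write $(D,W)\models q$ if $q$ belongs to every extension.

A *run* is a sequence of distinct defaults of $D$ such that each prerequisite follows from $W$ and the earlier consequents, and $W$ together with all the consequents is consistent. Let $E$ be the logical closure of $W$ and the consequents. The run is *complete* if it contains every default $\alpha\Rightarrow\beta$ with $\alpha\in E$ and $\beta$ consistent with $E$. We use the following standard form of Reiter's (1980) semantics.

**Lemma 2.2.** *If $W$ is consistent, the extensions of $(D,W)$ are the closures of its complete runs. Every run can be continued to a complete run.*

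A theory with inconsistent $W$ entails everything, and this case can be detected within each of our upper bounds. We therefore assume that $W$ is consistent.

### 2.3. Fragments

**Definition 2.3 (Fragment).** A *form* is a pair $(A,B)$ of a satisfiable relation $A$ and a nonconstant relation $B$. A *fragment* $\mathcal F=(\Gamma,\Lambda)$ consists of a finite nonempty set $\Gamma$ of forms and a finite set $\Lambda$ of satisfiable relations. In an *$\mathcal F$-theory* $(D,W)$:

- each default is $\alpha\Rightarrow\beta$, where $\alpha$ is an $A$-constraint and $\beta$ is a $B$-constraint for some $(A,B)\in\Gamma$;
- $W$ consists of literals, called *observations*, and of constraints over $\Lambda$.

The fragment is *Schaefer* if $\Lambda$ together with all its consequent relations $B$ is Schaefer.

The conditions on $A$ and $B$ only exclude rules that have no effect. NU theories are given by $\Lambda=\emptyset$ and the forms $x\Rightarrow y$ and $x\Rightarrow\neg y$. *Normal mixed unary* (NMU) theories also allow the prerequisite $\neg x$. The *dual* of a fragment is obtained by negating all arguments of all its relations. Passing to the dual does not change the complexity of any problem below.

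**Definition 2.4 (Tame fragment).** A fragment is *tame* if it or its dual is of one of the following kinds.

1. **Monotone.** Every $B$ is monotone, and $\Lambda$ is dual Horn.
2. **Extended unary.** In every form, either $A$ is a disjunction of letters and $B$ is a literal, or $A$ is **true** and $B$ is a literal, $x\wedge y$ or $\neg x\vee\neg y$. The set $\Lambda$ is elementary.
3. **Supermodular.** Every $B$ is supermodular. In every form, $A$ is **true**, or $A$ and $B$ are both monotone, or both are antitone. The set $\Lambda$ is both Horn and dual Horn.
4. **Linear.** Every $A$ is **true**, every $B$ is a single equation $x_1\oplus\dots\oplus x_r=b$, and $\Lambda$ is affine.
5. **Cut.** Every $A$ is **true**, every $B$ is a literal or $x\wedge\neg y$, and $\Lambda$ is elementary.

The last three kinds are self-dual, so there are seven families. Every tame fragment is Schaefer. Examples of supermodular relations are $x\to y$, $x\leftrightarrow y$ and $(x_1\wedge\dots\wedge x_r)\vee(\neg y_1\wedge\dots\wedge\neg y_s)$.

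### 2.4. Entailment and outlier detection problems

**Definition 2.5 (Outlier and witness;** Angiulli et al., 2008, 2011**).** Let $L$ and $S\neq\emptyset$ be disjoint sets of observations of $(D,W)$. Then $L$ is an *outlier* with *witness* $S$ if

1. $(D,W\setminus S)\models\neg\ell$ for every $\ell\in S$, and
2. $(D,W\setminus(S\cup L))\not\models\neg\ell$ for some $\ell\in S$.

It is a *strong* outlier with witness $S$ if condition 2 holds for every $\ell\in S$.

For a fixed fragment $\mathcal F$, the following problems take an $\mathcal F$-theory as input.

- **Entailment:** given a literal $q$, does $(D,W)\models q$ hold?
- **Outlier-Witness Recognition:** given $L$ and $S$, is $L$ an outlier with witness $S$?
- **Outlier Recognition:** given $L$, is it an outlier for some witness?
- **Outlier Existence:** given $k$, is there an outlier of size at most $k$?

Table 1 summarizes our results on these problems.

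*Table 1: Complexity for a fixed fragment. The last two rows hold for both general and strong outliers.*

| Problem | Tame | Schaefer, not tame | Not Schaefer |
|---|---|---|---|
| Entailment (Th. 5.2) | in P | co-NP-complete | $\Pi^P_2$-complete |
| Outlier-Witness Recognition (Th. 6.1) | in P | $\mathrm D^P$-complete | $\mathrm D^P_2$-complete |
| Outlier Recognition and Existence (Cor. 6.3) | in NP | $\mathrm D^P$-hard | $\mathrm D^P_2$-hard |

## 3. Computational and expressive properties of tame fragments

We begin with an observation used by all the algorithms.

**Lemma 3.1.** *In a Schaefer fragment, the following take polynomial time: checking that a sequence is a complete run, completing a run, and testing whether a literal or prerequisite follows from a run. In particular, Entailment is in co-NP.*

**Proof.** Consistency tests are polynomial by Theorem 2.1. A prerequisite follows from a run iff each assignment to its letters that falsifies it is inconsistent with the run. There are boundedly many such assignments. A complete run from which $q$ does not follow certifies non-entailment. ∎

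### 3.1. Monotone fragments

**Theorem 3.2.** *Entailment for a monotone fragment is in P.*

**Proof.** The set $W$ has a greatest model $g$. A monotone consequent that is true in some model of $W$ is true in $g$. Hence $g$ satisfies every run, and a consequent is consistent with a run iff it is true in $g$. This condition does not depend on the run. So the extension is unique, and Lemma 3.1 computes it. ∎

### 3.2. Supermodular fragments

Here there may be many extensions, but one of them decides all positive queries.

**Theorem 3.3.** *Entailment for a supermodular fragment is in P.*

**Proof.** By duality, let $q$ be a letter. By (1), the models of every run are closed under $\wedge$ and $\vee$, so there is a least one and a greatest one. Let $z$ be the least model of $W$. Every consequent $\beta$ has the following property:
$$\text{if }\beta(z)=0,\ \ z\le a\le b\ \text{ and }\ \beta(a)=1,\ \text{ then }\beta(b)=1. \tag{2}$$
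To see this, apply (1) to $a$ and $z\vee(b\wedge\neg a)$, whose meet is $z$ and whose join is $b$.

Build a run in two phases. First apply, for as long as possible, defaults whose prerequisite has been derived and whose consequent is true in $z$. Let $g$ be the greatest model of this first phase. Then complete the run arbitrarily, obtaining an extension $E_0$.

**Claim 1.** *If $a$ is a model of an extension $E$, then so is $h=a\vee g$.*

The assignment $h$ satisfies $W$. We argue by induction along a complete run for $E$. For the next default $\alpha\Rightarrow\beta$ we have $\beta(a)=1$, and $\alpha(h)=1$ by the induction hypothesis. If $\beta$ is monotone then $\beta(h)=1$. If $\beta(z)=0$, the same follows from (2).

In the remaining case, $\beta(z)=1$ and $\alpha$ is antitone, possibly **true**. Since $g\le h$, the prerequisite holds in every model of the first phase. The default was therefore applied in that phase. Thus $\beta(g)=1$, and (1) gives $\beta(h)=1$. This proves the claim.

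Every model of $E_0$ lies below $g$. By Claim 1, $g$ is itself a model of $E_0$.

**Claim 2.** *If $a$ is the least model of an extension $E$, then $u=a\wedge g$ is a model of $E_0$.*

The assignment $u$ satisfies $W$. We argue by induction along the run for $E_0$. For the next default $\alpha\Rightarrow\beta$ we have $\alpha(u)=1$ and $\beta(g)=1$. If $\beta$ is antitone then $\beta(u)=1$.

Otherwise $\alpha$ is monotone, possibly **true**. Then $\alpha(a)=1$, and so $\alpha\in E$. If $\beta(a\vee g)=1$, Claim 1 shows that $\beta$ is consistent with $E$, whence $\beta\in E$ and $\beta(a)=1$. So $\beta(a\vee g)\le\beta(a)$ in every case, and
$$\beta(u)\ \ge\ \beta(a)+\beta(g)-\beta(a\vee g)\ \ge\ 1.$$
This proves the claim.

If $q\in E_0$, Claim 2 shows that $q$ is true in the least model of every extension. Hence $(D,W)\models q$ iff $q\in E_0$, which Lemma 3.1 decides. ∎

Supermodularity also explains the tractable cases of Boolean maximum satisfiability (Creignou, 1995; Cohen et al., 2005). That problem concerns the number of satisfied constraints. Theorem 3.3 concerns all inclusion-maximal choices, and allows prerequisites.

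### 3.3. Linear fragments

Durand and Hermann (2003) proved that inference of one literal from the minimal models of a linear system is polynomial. The next theorem extends this to defeasible equations.

A *circuit* of a finite indexed family of vectors is a minimal linearly dependent subfamily. Choose a basis from the family, and join every other vector to the basis vectors in its expansion. Two members lie on a common circuit iff they are connected in the resulting graph (Oxley, 2011, Chapter 4). This can be tested in polynomial time.

**Theorem 3.4.** *Entailment for a linear fragment is in P.*

**Proof.** Parametrize the models of $W$ by Gaussian elimination over $\mathrm{GF}(2)$. The consequents become equations $e_1=0,\dots,e_n=0$ and the query becomes $e=0$, where $e$ and the $e_i$ are affine functions of the parameters. Extensions correspond to maximal consistent subsystems. If $e$ is constant, the answer is immediate. If $e$ is outside the span of $1,e_1,\dots,e_n$, no extension contains $q$.

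Otherwise, every extension fixes the value of each $e_i$, and hence that of $e$. So $q$ is not entailed iff some consistent subsystem implies $e=1$. We show that this happens iff $e$ and the constant function $1$ lie on a common circuit of the family $1,e,e_1,\dots,e_n$.

(Only If part) Within the subsystem, choose a minimal set $I$ with $\sum_{i\in I}e_i=e+1$. These $e_i$ are independent by minimality. Their span omits $1$ by consistency. Together with $1$ and $e$ they therefore form a circuit.

(If part) Let the circuit consist of $1$, $e$ and the $e_i$ with $i\in I$. Its members sum to zero, and it becomes independent when $e$ is removed. Thus the equations indexed by $I$ are consistent and imply $e=1$. ∎

### 3.4. Cut and extended unary fragments

When $\Lambda$ is elementary we may assume $W=\emptyset$. Indeed, replace each letter by the value that $W$ forces on it, if there is one, and otherwise by a representative of its equivalence class. Then discard defaults with a false prerequisite or a constant consequent. If the query has become constant, we are done.

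**Theorem 3.5.** *Entailment for a cut fragment is in P.*

**Proof.** By duality, let $q$ be a letter. If some consequent contains $\neg q$, a run can start with it, and $q$ is not entailed. Assume there is no such consequent. If $D$ contains $\Rightarrow q$, then $q$ is entailed. Otherwise let $N$ be the set of letters $y$ for which $q\wedge\neg y$ is a consequent. We claim that $q$ is not entailed iff every $y\in N$ has a consequent $y$, or a consequent $y\wedge\neg v$ with $v\notin N$.

(If part) The chosen consequents are jointly consistent, and they block every default that yields $q$.

(Only If part) An extension without $q$ blocks all these defaults. It does not contain $\neg q$, so it contains $N$. By consistency, the defaults that supply the letters of $N$ have the stated shape. ∎

The next algorithm repeatedly shrinks a set of candidate letters, an idea that goes back to the algorithm of Kautz and Selman (1991) for NU theories.

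**Theorem 3.6.** *Entailment for an extended unary fragment is in P.*

**Proof.** A run asserts only letters and negative clauses. A disjunction of letters follows from it iff one of those letters has been asserted. We may therefore split disjunctive prerequisites, so that every prerequisite $p$ is a letter or **true**.

Write $(p,H)^+$ for a default asserting all letters of $H$. Write $(p,K)^-$ for a default asserting that not all letters of $K$ hold. These sets have one or two elements, and two only when $p$ is **true**. For a set $V$ of letters we use the following terms.

- A prerequisite is *active* in $V$ if it is **true** or belongs to $V$.
- $V$ is *grounded* if it can be built from $\emptyset$ by successively adding sets $H$ of defaults $(p,H)^+$ whose prerequisite is already active.
- $V$ *blocks* $H$ if some $(p,K)^-$ has $p$ active in $V$, $K\not\subseteq V$ and $K\subseteq V\cup H$.
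- $V$ is *admissible* if it is grounded and blocks $H$ for every $(p,H)^+$ with $p$ active and $H\not\subseteq V$.

The set $V$ of letters in an extension is its least model. So the extension uses exactly those negative defaults for which $p$ is active and $K\not\subseteq V$. Adding $H$ is inconsistent with it iff $V$ blocks $H$. By Lemma 2.2, extensions thus correspond exactly to admissible sets.

**Claim 3.** *Given a set $N$ of letters, one can find in polynomial time the greatest admissible set disjoint from $N$, or determine that no admissible set is disjoint from $N$.*

We maintain a set $U$ that contains all admissible sets disjoint from $N$. Initially $U$ is the complement of $N$. Replace $U$ by its greatest grounded subset, found by forward chaining, and stop if it is admissible.

Otherwise some $(p,H)^+$ has $p$ active in $U$ and $H\not\subseteq U$, and $U$ does not block $H$. Let $T$ consist of $H\cap U$, together with $p$ if $p$ is a letter. The restriction on two-element consequents gives $|T|\le1$.

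No admissible $V\subseteq U$ contains $T$. Such a $V$ would block $H$ by some $(p',K)^-$. Then $K$ would meet $H\setminus V=H\setminus U$, and the same default would make $U$ block $H$.

So if $T$ is empty, we report that no set exists. Otherwise we delete its letter from $U$ and repeat. Each round shrinks $U$, which proves the claim.

A letter $y$ is entailed iff no admissible set avoids it. For the query $\neg y$, let $N_y$ be the set of letters $p$ such that $D$ contains $p\Rightarrow\neg y$ or $\Rightarrow\neg p\vee\neg y$. The extension given by $V$ omits $\neg y$ iff $y\in V$ or $V$ does not block $\{y\}$. Hence $\neg y$ is not entailed iff one of the following holds:

- the greatest admissible set contains $y$;
- $D$ does not contain $\Rightarrow\neg y$, and some admissible set avoids $N_y$.

Claim 3 decides all these conditions. ∎

### 3.5. The expressive power of normal unary theories

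We adopt the setting of Angiulli et al. (2011). A database over a finite nonempty domain is *completed* if it contains the complement of each of its relations. An *NU query* consists of finitely many NU default schemata with variables and a nullary atom $\mathit{goal}$. To evaluate it, ground the schemata over the domain, take the database facts as $W$, and ask whether $\mathit{goal}$ is entailed.

We use three facts about least fixpoint logic (LFP) on finite structures; see Ebbinghaus and Flum (1995).

- Every LFP sentence is equivalent to one of the form $\exists\bar y\,[\mathrm{lfp}_{T,\bar x}\varphi](\bar y)$, where $\varphi(T,\bar x)$ is first-order and positive in $T$ (Immerman, 1986).
- Inflationary fixpoints are expressible in LFP (Gurevich and Shelah, 1986).
- On ordered structures LFP captures P (Immerman, 1986; Vardi, 1982).

**Theorem 3.7.** *On completed databases, NU queries express exactly the Boolean queries of LFP. On ordered completed databases they therefore capture P. Moreover, Entailment for NU theories is P-complete under logspace reductions.*

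**Proof.** (From NU to LFP) Run the algorithm of Claim 3 with $N=\{\mathit{goal}\}$, performing all possible deletions of a round at once. When nothing more can be deleted, test admissibility. The greatest grounded subset is a least fixpoint, the other tests are first-order, and the set of deleted atoms only grows. The query is thus defined by an inflationary fixpoint.

(From LFP to NU) Take a sentence in the form above, with $\varphi$ in negation normal form, and put $\theta_0=\exists\bar y\,T(\bar y)$. For each subformula $\theta$ of $\varphi$ or $\theta_0$, and each valuation $v$ of all the variables, introduce an atom $F_\theta(v)$, read as "$\theta$ is false at $v$". We impose the following requirements whenever $F_\theta(v)$ holds.

- If $\theta$ is a disjunction or is existential, the $F$-atoms of all its disjuncts or instances hold.
- If $\theta$ is a conjunction or is universal, the $F$-atom of some conjunct or instance holds.
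- If $\theta$ is $T(\bar z)$, then $F_\varphi(v[\bar x:=v(\bar z)])$ holds.
- If $\theta$ is a database literal or an equality literal, it is false at $v$.

The intended reading, with $T$ the least fixpoint, satisfies these requirements. It is also their greatest solution. Indeed, given any solution, let $T'$ consist of the tuples that are not $v(\bar x)$ for any true $F_\varphi(v)$. By induction on $\theta$, a true $F_\theta(v)$ implies that $\theta$ is false at $v$ under $T'$. Thus $T'$ is closed under $\varphi$ and contains the least fixpoint. By positivity, $\theta$ is also false at $v$ under the least fixpoint. Consequently, the sentence is false iff some solution contains all atoms $F_{\theta_0}(v)$.

Write the requirements as implications $F\to G_1\vee\dots\vee G_k$, where each $G_i$ is an $F$-atom, a database atom or **true**. Give each implication a new atom $r$ and the defaults
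$$F\Rightarrow r,\qquad r\Rightarrow\mathit{goal},\qquad G_i\Rightarrow\neg r\quad(1\le i\le k).$$
Add $\Rightarrow F$ for all $F$-atoms, and $\Rightarrow\neg F$ for all except those of $\theta_0$. These defaults are the instances of finitely many schemata. Equality is handled by repeating a variable: for $x=y$ we instantiate $F\Rightarrow r$ only when the two values coincide, and for $x\ne y$ we instantiate $\Rightarrow\neg r$ only then.

Every extension contains all $F_{\theta_0}(v)$. If its $F$-atoms violate an implication, it contains the corresponding $r$, and hence $\mathit{goal}$. Conversely, take a solution containing all $F_{\theta_0}(v)$. Apply the unit defaults that describe it, and then derive $\neg r$ for every implication whose premise holds. No completion of this run contains $\mathit{goal}$. So $\mathit{goal}$ is entailed iff the sentence is true.

Finally, LFP expresses P-complete problems, and grounding a fixed query takes logarithmic space. ∎

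## 4. On CNF evaluation in arbitrary fragments

The algebraic method behind Schaefer's theorem replaces a constraint by a conjunction of other constraints. This is sound in $W$. It is not sound for consequents, because separate defaults can be abandoned separately. We therefore study consequents through their restrictions to two arguments.

### 4.1. Background constraints

The following facts are standard consequences of Schaefer's analysis. We include the short proofs.

**Lemma 4.1.**

(a) *If $\Lambda$ is not dual Horn, it defines $\neg x\vee\neg y$ or $x\oplus y$.*

(b) *If $\Lambda$ is Horn and dual Horn but not elementary, it defines $x\to y$.*

(c) *If $\Lambda$ defines $x\oplus y$ and is not affine, it defines $\neg x\vee\neg y$.*

**Proof.** (a) Take models $a,b$ of some $R\in\Lambda$ with $R(a\vee b)=0$. Substitute $x$ where $(a_i,b_i)=(1,0)$, substitute $y$ where $(a_i,b_i)=(0,1)$, and use the common value elsewhere. The result is true on $10$ and $01$ and false on $11$.

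(b) A relation closed under $\wedge$ and $\vee$ is bijunctive, so it is the conjunction of its projections on at most two arguments. These projections are closed under $\wedge$ and $\vee$. Each is therefore elementary or an implication.

(c) We may negate arguments freely. So we obtain a relation that has models $0$, $b$, $c$ and is false on $b\oplus c$. Substitute $x,y,z,0$ where $(b_i,c_i)$ is $(1,0),(0,1),(1,1),(0,0)$, respectively. The result $R(x,y,z)$ is true on $000$, $101$, $011$ and false on $110$.

- If $R(111)=0$, then $\exists z\,R$ is $\neg x\vee\neg y$.
- If $R(111)=1$ and $R(001)=0$, then $R(x,y,1)$ is $x\vee y$.
- Otherwise $R(x,x,z)$ is $x\to z$.

Negating arguments finishes the proof. ∎

Call a default, or a formula of $W$, *available* in $\mathcal F$ if it is allowed directly or can be obtained by the following replacements. Each use of a replacement introduces fresh letters.

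- A formula of $W$ that $\Lambda$ defines is replaced by the constraints of its definition.
- If $\Lambda$ defines $x\oplus y$, an argument $\neg x$ is replaced by $y$, and $x\oplus y$ is added to $W$.
- If $\Lambda$ defines $\neg x\vee\neg y$, the default $\Rightarrow\neg x$ is replaced by $\Rightarrow y$, and $\neg x\vee\neg y$ is added to $W$. The dual replacement is also allowed.

Runs before and after a replacement correspond, and they have the same consequences over the old letters. We may thus use available defaults and formulae as if they belonged to the fragment. For every form $(A,B)$, all restrictions of $B$ are available without a prerequisite, since $A$ can be satisfied by constants.

**Lemma 4.2.** *If $\mathcal F$ is not tame, both unit defaults are available.*

**Proof.** A nonconstant $B$ restricts to a literal, which by duality we take to be positive. If some $B$ is not monotone, it restricts to a negative literal. Otherwise $\Lambda$ is not dual Horn, and Lemma 4.1(a) makes $\Rightarrow\neg x$ available. ∎

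### 4.2. Links

**Definition 4.3 (Link).** Let $\ell$ and $m$ be literals on distinct letters. A *link* from the *source* $\ell$ to the *target* $m$ is one of

$$\text{(r) }\ \ell\Rightarrow m,\qquad \text{(c) }\Rightarrow\ell\wedge m,\qquad \text{(i) }\Rightarrow(\ell\to m),$$
$$\text{(w) }\ \ell\to m\ \text{ in }W,\qquad \text{(e) }\Rightarrow(\ell\leftrightarrow m).$$

All kinds except (e) are *one-way*. The *type* of a link is the pair of the signs of $\ell$ and $m$. The link is *crossed* if these signs differ. The *links of a relation* $B$ are the links of kinds (c), (i) and (e) whose consequents are restrictions of $B$.

One default may be a link of two types. For example, $\Rightarrow(x\to y)$ has types $(+,+)$ and $(-,-)$. We shall use the following observation.

$(*)$ If a binary relation becomes $m$ when $\ell$ is true, but not when $\ell$ is false, then it is a link from $\ell$ to $m$.

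Indeed, when $\ell$ is false the relation becomes **false**, **true** or $\neg m$. These cases give kinds (c), (i) and (e).

**Lemma 4.4.** *Let $B$ be a nonconstant relation.*

(a) *If $B$ has no crossed link, it is supermodular.*

(b) *If $B$ has no one-way link, it is a single linear equation.*

(c) *If all links of $B$ have a positive source, then $B$ is $x_1\wedge\dots\wedge x_r$ or $\neg(x_1\wedge\dots\wedge x_r)$.*

(d) *If all links of $B$ are crossed and of kind* (c), *then $B$ is a literal or $x\wedge\neg y$.*

**Proof.** (a) Inequality (1) is a telescoping sum of its instances on binary restrictions. The binary relations that violate it are $x\wedge\neg y$, $\neg x\wedge y$, $x\vee y$, $\neg x\vee\neg y$ and $x\oplus y$. All of them are crossed links.

(b) The binary relations with an odd number of models are exactly those of kinds (c) and (i). Write $B$ as a multilinear polynomial over $\mathrm{GF}(2)$. If a monomial contains two variables, summing $B$ over their four values gives a nonzero polynomial in the others. Some binary restriction then has an odd number of models. So $B$ has degree one.

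(c) Suppose that fixing all arguments except $y$ leaves a literal $m$. By $(*)$, changing a fixed value from $0$ to $1$ still leaves $m$. So $m$ also results when all other arguments are $1$.

If $B(1,\dots,1)=1$, every such $m$ is therefore positive, and $B$ is monotone. Moreover, setting any one essential argument of the all-ones tuple to $0$ falsifies $B$. Thus $B$ is the conjunction of its essential arguments. If $B(1,\dots,1)=0$, the same reasoning describes $\neg B$.

(d) Suppose that some restriction of $B$ is the positive literal $y$. There is no link of type $(+,+)$, so by $(*)$ fixing all other arguments to $0$ also leaves $y$. Two such arguments $y,y'$ would give the restriction $y\vee y'$ or $y\oplus y'$, which is excluded. Dually, at most one argument gives a negative literal. So $B$ depends on at most two arguments. If it depends on two, it is itself a link, and hence is $x\wedge\neg y$. ∎

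### 4.3. The reductions

A *channel* from $\ell$ to $m$ is either a link from $\ell$ to $m$, or a link from $\ell$ to $d$ followed by a link from $d$ to $m$. In the latter case $d$ is a literal on a fresh letter, and the second link must not be of kind (c). The type of the channel is the pair of the signs of $\ell$ and $m$.

An *exclusion* for two letters $x,x'$ is either the formula $\neg x\vee\neg x'$ in $W$, or one of the following defaults, where $q$ is a literal on a third letter:
$$x\wedge x'\Rightarrow q,\qquad x\Rightarrow x'\wedge q,\qquad x\Rightarrow(x'\to q),$$
$$\Rightarrow x\wedge x'\wedge q,\qquad \Rightarrow(x\wedge x'\to q).$$

The next lemma generalizes the reduction that Angiulli et al. (2011) gave for NMU theories.

**Lemma 4.5.** *Suppose that both unit defaults are available and that one of the following holds.*

(H1) *For some sign $s$, a one-way link with source sign $s$ is available, and so are channels of types $(+,-s)$ and $(-,-s)$.*

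(H2) *A link of type $(+,-)$ and an exclusion are available.*

*Given a CNF $\Phi$ and a letter $w$ of $\Phi$, one can construct in polynomial time an $\mathcal F$-theory $(D,W)$ without observations and a literal $q$ such that:*

1. *$D$ contains $\Rightarrow w$, and $W\cup\{w,\neg q\}$ is consistent;*
2. *for $O=\emptyset$ and for $O=\{w\}$, we have $(D,W\cup O)\models q$ iff $\{\Phi\}\cup O$ is unsatisfiable.*

**Proof.** Let $\Phi=C_1\wedge\dots\wedge C_k$. Include both unit defaults for every letter $x$ of $\Phi$. Take literals $q,c_1,\dots,c_k$ on new letters. For each $j$ include:

- the default $\Rightarrow c_j$;
- a one-way link from $c_j$ to $q$, called the *trigger* of $C_j$;
- for each literal $\ell$ of $C_j$, a separate channel from $\ell$ to $\neg c_j$.

Under (H1) this is possible when the $c_j$ have sign $s$ and $q$ has the target sign of the given one-way link.

Under (H2), first replace every $\neg x$ in the clauses by a new letter $x'$. Include both unit defaults for $x'$, and an exclusion for $x,x'$, always with the same $q$. Take the $c_j$ positive, so that links of type $(+,-)$ serve as channels. If the exclusion is a default, setting $x'=1$ in it provides the triggers. If it is the formula in $W$, it is itself a link of kind (w), which provides the triggers with $q$ negative.

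Let $\sigma$ be an assignment to the letters of $\Phi$, extended under (H2) by $x'=\neg x$. Extend it to $M_\sigma$ by making $q$ and all $c_j$ false, and giving each intermediate literal $d$ the value of the source of its channel. Then $M_\sigma$ satisfies $W$. This proves statement 1. We turn to statement 2.

(Only If part) Let $\sigma$ satisfy $\Phi$ and $O$. Apply the unit defaults that describe $\sigma$. For each clause choose a true literal, and apply the defaults of its channel in order. All these consequents hold in $M_\sigma$. So we have a run, and it yields every $\neg c_j$. Complete it to an extension $E$.

The letter of $q$ occurs only in triggers and exclusions. Given $\sigma$ and the $\neg c_j$, each of these either cannot be applied or contributes a formula that already follows. Thus $E$ is consistent and can be axiomatized without the letter of $q$. Hence $q\notin E$.

(If part) Let $\{\Phi\}\cup O$ be unsatisfiable, and let $E$ be an extension. Because of the unit defaults, $E$ decides all letters $x$ and $x'$. Making $q$ true falsifies no consequent and no formula of $W$. So $E$ has a model $M$ in which $q$ is true.

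Suppose that $E$ contains both $x$ and $x'$ for some $x$. Their exclusion is then a default whose prerequisite lies in $E$ and whose consequent holds in $M$. It is applied, and $q\in E$.

Otherwise, for some clause $C_j$, the sources of all its channels are false in $E$. In these channels no link of kind (r) or (c) is applied. For a first or only link this is clear, since its source is false. A second link is not of kind (c). If it is of kind (r), then the letter of $d$ is constrained only by the first link. That link is unapplied, holds because its source is false, or forces $\neg d$. In each case $d\notin E$, so the second link is not applied.

Now modify $M$ by making $c_j$ true and the intermediate literals of these channels false. Every link in these channels has a false source and a false target, so those of kinds (i), (w) and (e) are satisfied. The consequent $c_j$ and the trigger of $C_j$ are satisfied too. No other formula mentions the modified letters, so we still have a model of $E$. By completeness, $E$ contains $c_j$ and the formula contributed by the trigger. Hence $q\in E$. ∎

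Outside the Schaefer fragments, one more quantifier can be encoded.

**Lemma 4.6.** *Let $\mathcal F$ not be Schaefer. Given a CNF $\Phi(X,Y)$ with at most four literals per clause and a letter $w\in X$, one can construct in polynomial time an $\mathcal F$-theory $(D,W)$ without observations and a letter $q$ such that:*

1. *$D$ contains $\Rightarrow w$, and $W\cup\{w,\neg q\}$ is consistent;*
2. *for $O=\emptyset$ and for $O=\{w\}$, we have $(D,W\cup O)\models q$ iff every assignment to $X$ that satisfies $O$ extends to a model of $\Phi$.*

**Proof.** Apply Theorem 2.1 to each clause of $\neg q\vee\Phi$. This gives a conjunction $\Psi(X,Y,Z,q)$ of constraints over $\Lambda$ and the consequent relations, such that $\exists Z\,\Psi$ is equivalent to $\neg q\vee\Phi$. Put its $\Lambda$-constraints into $W$, and turn its other constraints into defaults without prerequisites. Using Lemma 4.2, add $\Rightarrow q$ and both unit defaults for every letter of $X$. With $q$ false, $\Psi$ is satisfiable under every assignment to $X$. This proves statement 1.

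(Only If part) Suppose that $\sigma$ satisfies $O$ and does not extend to a model of $\Phi$. The unit defaults for $\sigma$, followed by all the defaults from $\Psi$, form a run. It yields $\neg q$.

(If part) An extension $E$ contains an assignment $\sigma$ to $X$ that satisfies $O$. By hypothesis, $\sigma\wedge\Psi\wedge q$ is satisfiable. Its conjuncts include all formulae that generate $E$. So $q$ is consistent with $E$, and $q\in E$. ∎

## 5. The tractability/intractability frontier for Entailment

It remains to show that no fragment escapes both the algorithms and the reductions.

**Lemma 5.1.** *If $\mathcal F$ is not tame, then $\mathcal F$ or its dual satisfies* (H1) *or* (H2).

**Proof.** In each case we assume that the earlier cases do not apply.

*Case 1: $\Lambda$ defines $\neg x\vee\neg y$ or $x\vee y$.* The first formula is both an exclusion and a link of type $(+,-)$, so (H2) holds. The second is dual.

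*Case 2: $\Lambda$ defines $x\oplus y$, or $\Rightarrow x\oplus y$ is available.* We first show that some one-way link is available. Suppose not. A nonconstant $A$ would give a link of kind (r), so every $A$ is **true**. Every $B$ is an equation by Lemma 4.4(b). If $\Lambda$ defines $x\oplus y$, it is affine by Lemma 4.1(c). If it does not, it is Horn and dual Horn by Lemma 4.1(a) and its dual. It is then elementary by Lemma 4.1(b), and again affine. So $\mathcal F$ is linear, a contradiction.

If $\Lambda$ defines $x\oplus y$, negating arguments of the one-way link gives links of all types. Otherwise $\Rightarrow x\oplus y$ is a link of both crossed types, and two copies in succession give channels of the other two types. In either situation (H1) holds.

In the remaining cases $\Lambda$ is Horn and dual Horn, by Lemma 4.1(a) and its dual. Also, every available crossed link is one-way.

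*Case 3: no crossed link is available.* Every $B$ is supermodular by Lemma 4.4(a). Consider a form with nonconstant $A$. Any literal to which $A$ restricts and any literal to which $B$ restricts give a link of kind (r). All these literals therefore have the same sign, so $A$ and $B$ are both monotone or both antitone. Thus $\mathcal F$ is supermodular, a contradiction.

*Case 4: a link of type $(+,-)$ and a channel of type $(-,-)$ are available, or the dual holds.* Then (H1) holds, with $s=+$ or $s=-$ respectively.

From now on $\Lambda$ does not define $x\to y$. That formula is a link of both types $(+,+)$ and $(-,-)$, so together with a crossed link it would give Case 4. By Lemma 4.1(b), $\Lambda$ is elementary.

*Case 5: links of both crossed types are available.* Since Case 4 fails, there is no channel of type $(+,+)$ or $(-,-)$. So every link is crossed. Every link is also of kind (c), for otherwise a link of the opposite type followed by it would form such a channel. Hence every $A$ is **true**, and by Lemma 4.4(d) $\mathcal F$ is a cut fragment. This is a contradiction.

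*Case 6: exactly one crossed type is available.* By duality let it be $(+,-)$. Since Case 4 fails, all available links have a positive source. So no $A$ restricts to a negative literal, and every $A$ is monotone. By Lemma 4.4(c), each $B$ is a conjunction of $r\ge1$ letters or the negation of one. As $\mathcal F$ is not extended unary, some form falls under one of three possibilities.

- We have $r\ge3$. Restriction gives $\Rightarrow x\wedge x'\wedge q$ or $\Rightarrow(x\wedge x'\to q)$.
- We have $r=2$ and $A$ is nonconstant. Restriction gives $x\Rightarrow x'\wedge q$ or $x\Rightarrow(x'\to q)$.
- We have $r=1$, and $A$ is neither **true** nor a disjunction of letters. Then $A$ has a minimal model with at least two ones. Fix all positions except two of these as in that model. This gives $x\wedge x'\Rightarrow q$.

Each possibility provides an exclusion, so (H2) holds. ∎

We can now prove the main result.

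**Theorem 5.2 (Trichotomy).** *Let $\mathcal F$ be a fragment in the sense of Definition 2.3. Skeptical entailment of a literal from an $\mathcal F$-theory is*

1. *in P, if $\mathcal F$ is tame;*
2. *co-NP-complete, if $\mathcal F$ is Schaefer and not tame;*
3. *$\Pi^P_2$-complete, if $\mathcal F$ is not Schaefer.*

**Proof.** (Membership) Part 1 follows from Theorems 3.2–3.6 and duality. Part 2 follows from Lemma 3.1. For part 3, a complete run from which $q$ does not follow can be guessed and then checked with an NP oracle.

(Hardness) For part 2, Lemmas 4.2 and 5.1 show that Lemma 4.5 applies to $\mathcal F$ or its dual. With $O=\emptyset$, it reduces unsatisfiability to Entailment. For part 3, Lemma 4.6 with $O=\emptyset$ gives a reduction from the validity of $\forall X\exists Y\,\Phi$ for 3CNF formulae $\Phi$. ∎

## 6. The tractability/intractability frontier for Outlier-Witness Recognition

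The letter $w$ in the reductions acts as a switch. It allows the two conditions of Definition 2.5 to test independent instances.

**Theorem 6.1.** *For general outliers and for strong outliers, Outlier-Witness Recognition over a fragment $\mathcal F$ is*

1. *in P, if $\mathcal F$ is tame;*
2. *$\mathrm D^P$-complete, if $\mathcal F$ is Schaefer and not tame;*
3. *$\mathrm D^P_2$-complete, if $\mathcal F$ is not Schaefer.*

*Hardness holds even when $|L|=|S|=1$.*

**Proof.** (Membership) Condition 1 of Definition 2.5 is a conjunction of $|S|$ entailments. Condition 2 is a disjunction or a conjunction of $|S|$ non-entailments. The bounds follow from Theorem 5.2.

(Hardness) Given 3CNF formulae $\Phi_1,\Phi_2$ and a new letter $w$, let $\Phi$ be the CNF obtained by distribution from $(\neg w\vee\Phi_1)\wedge(w\vee\Phi_2)$.

For part 2, apply Lemma 4.5 to $\Phi$, passing to the dual fragment if necessary. Consider the theory $(D,W\cup\{w,\neg q\})$ with $L=\{w\}$ and $S=\{\neg q\}$. Condition 1 holds iff $\Phi_1$ is unsatisfiable. Condition 2 holds iff $\Phi_1$ or $\Phi_2$ is satisfiable. So both hold iff $\Phi_1$ is unsatisfiable and $\Phi_2$ is satisfiable, which is $\mathrm D^P$-complete.

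For part 3, let $Q_i$ be $\forall X\exists Y\,\Phi_i$. Apply Lemma 4.6 to $\Phi$ with universal letters $X\cup\{w\}$, and choose the observations, $L$ and $S$ as before. Condition 1 holds iff $Q_1$ is true. Condition 2 holds iff $Q_1\wedge Q_2$ is false. So both hold iff $Q_1$ is true and $Q_2$ is false, which is $\mathrm D^P_2$-complete.

For a singleton witness the two notions of outlier coincide. ∎

Since there are polynomially many pairs of bounded size, the theorem also settles their enumeration.

**Corollary 6.2.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $k\ge1$ and a fragment $\mathcal F$. All general, or all strong, outlier-witness pairs with $|L|,|S|\le k$ can be listed in polynomial time iff $\mathcal F$ is tame.*

**Corollary 6.3.** *For both notions of outlier, Outlier Recognition and Outlier Existence are in NP on tame fragments. They are $\mathrm D^P$-hard on all other fragments, and $\mathrm D^P_2$-hard on those that are not Schaefer.*

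**Proof.** (Membership) Guess the missing sets and apply Theorem 6.1.

(Hardness) The theories built in Theorem 6.1 have only the observations $w$ and $\neg q$. No witness contains $w$, because $\Rightarrow w$ can always start a run. The empty set is never an outlier. So the only candidate pair is $L=\{w\}$ and $S=\{\neg q\}$. ∎

Theorem 6.1 also makes three lower bounds of Angiulli et al. (2011) exact. Outlier-Witness Recognition for NMU theories is $\mathrm D^P$-complete. Its strong version is $\mathrm D^P$-complete for disjunction-free theories and $\mathrm D^P_2$-complete for arbitrary propositional theories. For the last two statements, membership holds because entailment is in co-NP (Kautz and Selman, 1991) and in $\Pi^P_2$ (Gottlob, 1992), respectively.

## 7. A technical discussion of the frontier

The reduction of Lemma 4.5 needs two things. An unsatisfied clause must force the query, and both values of a variable must be able to satisfy clauses. Informally, each tame family withholds one of these. In the supermodular family, signs are never crossed. In the linear family, every link acts in both directions. In the cut family, links cannot be chained. In the extended unary family, only positive literals act as sources, and no exclusion is available to make one letter stand for the negation of another.

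The extended unary family shows how narrow the frontier is. NU theories remain tractable when the defaults $\Rightarrow x\wedge y$ and $\Rightarrow\neg x\vee\neg y$ are added. They become co-NP-complete if either default is allowed a third letter or a one-letter prerequisite. The same happens if either default is replaced by its dual.

When every $A$ is **true**, extensions correspond to the maximal sets of consequents that are consistent with $W$. Theorem 5.2 then classifies the inference of a literal from all maximal consistent subsets, for all finite languages of soft and hard Boolean constraints with constants. The general and Horn cases of this problem are classical in belief revision (Eiter and Gottlob, 1992).

Three assumptions delimit the classification. First, defaults are normal. Second, a form may be instantiated with the same letter in its prerequisite and its consequent, but it cannot require this. Third, queries are literals, as in the definition of an outlier. The last assumption matters: with clause queries, entailment is already co-NP-complete for affine $W$ and defaults $\Rightarrow\neg x$ (Durand and Hermann, 2003).

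## 8. Conclusions

For fragments of normal default logic given by finitely many forms and background relations, we have determined the complexity of skeptical literal entailment and of Outlier-Witness Recognition. Unless P = NP, the same seven families are exactly the tractable cases of both problems, and of listing outlier-witness pairs of bounded size. Tractability leaves considerable expressive power, since NU theories already capture P on ordered completed databases.

For Outlier Recognition and Outlier Existence with unbounded witnesses we have given only bounds. Unless P = NP, their tractable fragments lie within the seven families. They do not exhaust those families, because both problems are NP-complete for NU theories (Angiulli et al., 2010, 2011). The exact classification of these two problems remains open.
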